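# An Exact Sparsity Threshold for Large-Margin Discriminative Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many non-zero weights a large-margin learner needs. If a linear model with $k$ non-zero weights separates data of radius $R$ with margin $\gamma<R/2$, the critical model size is $kR^2/(4\gamma^2)$. With a budget larger by any constant factor, a new perceptron variant that stores only its sparse model makes $O(R^2/\gamma^2)$ expected mistakes and generalizes from $O(R^2/\gamma^2)$ samples. With a budget smaller by any constant factor, every online learner can be forced to make $e^{\Omega(k)}$ mistakes, every batch learner needs $\Omega(k)$ structured samples, and training with an exact decoder is NP-hard under randomized reductions. The online and statistical results extend to arbitrary weight vectors, for which the threshold is given by an explicit norm.

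## 1 Introduction

Linear models trained by the perceptron are a standard tool for parsing, tagging and translation (Freund and Schapire 1999; Collins 2002). On data of radius $R$ and margin $\gamma$ the perceptron makes at most $R^2/\gamma^2$ mistakes, however many features and candidate outputs there are. The trained model, on the other hand, can have millions of non-zero weights. Truncated gradient (Langford et al. 2009) and regularized dual averaging (Xiao 2010) reduce this number with an $L_1$ penalty. Gao et al. (2013) made dual averaging mistake-driven, proved a mistake bound for the resulting VRDA algorithm, and plotted its accuracy against the number of non-zero weights (NNZ). Their bound depends on the iterates that the algorithm happens to produce, and it does not involve NNZ. This leaves open the question behind their experiments: how small can the model be if the guarantees of the perceptron are to survive?

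In this paper we answer that question. To each budget $s$ we attach an explicit norm $\Gamma_s$. Our algorithm, the *shrink-and-round perceptron* (SRP), keeps at most $s$ non-zero weights and has no parameter other than $s$. On data that a vector $u$ separates with unit margin, it makes at most
$$\frac{R^2\|u\|_2^2}{1-R^2\Gamma_s(u)^2}$$
mistakes in expectation, provided that $R\Gamma_s(u)<1$.

No learner can relax this condition. Once $R\Gamma_s(u)$ exceeds one by a constant, the number of mistakes is exponential in $s/(R^2\|u\|_2^2)$. This holds even for learners with unlimited memory and time, and even when $u$ itself has far fewer than $s$ non-zero weights.

Sample complexity jumps at the same point, and for sparse separators so does computational complexity. In particular, sparsity can hurt generalization. A learner restricted to $0.24\,kR^2/\gamma^2$ weights needs a number of samples that grows linearly in $k$. A learner allowed $0.26\,kR^2/\gamma^2$ weights needs a number that does not depend on $k$.

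## 2 Notation and Background

We work in the reranking setting. An input $x$ comes with

- a finite candidate set $\mathrm{GEN}(x)$, possibly exponentially large;
- a feature vector $\phi(x,y)\in\mathbb R^d$ for each candidate $y$; and
- an oracle candidate $y^*\in\mathrm{GEN}(x)$.

We identify a *sample* with the non-empty set
$$Z=\{\phi(x,y^*)-\phi(x,y): y\in\mathrm{GEN}(x)\setminus\{y^*\}\},$$
and assume that $\|z\|_2\le R$ for all $z\in Z$. A sample is *binary* if $|Z|=1$, as in ordinary classification.

Given a predictor $w\in\mathbb R^d$, a *decoder* returns a vector $z\in Z$ that minimizes $w^Tz$. The predictor makes a *mistake* if this minimum is at most zero. The hinge loss is
$$\mathrm{loss}_Z(u)=\max\{0,\,1-\min_{z\in Z}u^Tz\},$$
and $u$ *separates* $Z$ if this loss is zero.

We write $\|w\|_0$ for the NNZ of $w$. A learner has *budget* $s$ if every predictor that it uses satisfies $\|w\|_0\le s$. An online learner announces its predictor in each round, after which an adversary chooses the sample. Padding with zeros if necessary, we assume $d\ge2s$.

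Let $u_{(1)}\ge\dots\ge u_{(d)}$ be the sorted absolute values of $u$, and let $\bar u_n$ be the mean of the first $n$ of them. The distance from $u$ to the $s$-sparse vectors is $\sigma_s(u)=(\sum_{i>s}u_{(i)}^2)^{1/2}$. A *rearrangement* of $u$ is obtained by permuting coordinates and changing signs. Finally, $\mathrm{shrink}(\theta,\lambda)_i=\mathrm{sign}(\theta_i)\max\{0,|\theta_i|-\lambda\}$.

## 3 The Shrink-and-Round Method

We first present SRP, then place it among earlier methods, and finally state the upper and lower bounds.

### 3.1 The Algorithm

After a mistake, SRP takes a perceptron step and truncates the result (Figure 1). The truncation (Figure 2) shrinks the vector by an amount computed from the vector itself. It then rounds the weights at random onto a grid whose step is $1/s$ of the remaining $L_1$ mass.

> **Inputs:** a sequence of samples and a budget $s$
> **Initialization:** $w=0$
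> **for** each sample $Z$ **do**
> &emsp; $z=\operatorname{argmin}_{z\in Z}w^Tz$
> &emsp; **if** $w^Tz\le0$ **then** $w=\mathrm{trunc}_s(w+z)$
> **Output:** $w$

**Figure 1.** The SRP algorithm.

> 1. If $\|\theta\|_0\le s$, return $\theta$.
> 2. Define $\tau(\lambda)=\|\mathrm{shrink}(\theta,\lambda)\|_1/s$ and $n(\lambda)=\max\{2s,\|\mathrm{shrink}(\theta,\lambda)\|_0\}$. Find the least $\lambda\ge0$ with $\lambda\ge(1-s/n(\lambda))\,\tau(\lambda)$.
> 3. Set $x=\mathrm{shrink}(\theta,\lambda)$, $\tau=\tau(\lambda)$ and $P_i=\sum_{j\le i}|x_j|/\tau$.
> 4. Draw $U$ uniformly from $[0,1)$ and return $w_i=\mathrm{sign}(\theta_i)\,\tau\,(\lfloor P_i+U\rfloor-\lfloor P_{i-1}+U\rfloor)$.

**Figure 2.** The operator $\mathrm{trunc}_s(\theta)$.

The integers in step 4 are non-negative and sum to $s$, so the output is $s$-sparse. The cost of an update is that of sorting $s+\|z\|_0$ numbers.

The error introduced by truncation is measured by the *budget norm* $\Gamma_s$, defined by
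$$\Gamma_s(u)^2=\max_{2s\le n\le d}\Big\{(n-s)\,\bar u_n^2+\sum_{i>n}u_{(i)}^2\Big\}.\tag{1}$$

**Lemma 1** *For all $\theta,u\in\mathbb R^d$,*
$$E\|\mathrm{trunc}_s(\theta)-u\|_2^2\le\|\theta-u\|_2^2+\Gamma_s(u)^2.$$

Appendix A proves this lemma, and shows that $\Gamma_s$ is a norm with
$$\sigma_s(u)\le\Gamma_s(u)\le\min\Big\{\|u\|_2,\ \frac{\|u\|_1}{2\sqrt s}\Big\}.\tag{2}$$
If $\|u\|_0\le2s$, then $\Gamma_s(u)=\|u\|_1/(2\sqrt s)$. For heavy-tailed weights it can be much smaller. For example, $u_{(i)}=i^{-\alpha}$ with $1/2<\alpha<1$ gives $\Gamma_s(u)=\Theta(s^{1/2-\alpha})$, while $\|u\|_1$ diverges with $d$.

### 3.2 Comparisons with Related Work

VRDA and truncated gradient shrink deterministically, and VRDA also keeps a dense average of subgradients. Neither can reach our threshold. Let $R=1$, let $u$ have $k$ entries equal to $1/(\gamma\sqrt k)$, and let $z$ equal $\gamma/\sqrt k$ on $\lfloor k/\gamma^2\rfloor$ coordinates that include the support of $u$. On the repeated sample $\{z\}$, both methods treat these coordinates identically. For every penalty, their model is therefore either zero or about four times the critical size.

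The ingredients of SRP are familiar. Step 4 is systematic sampling (Madow 1949), and Golovin et al. (2013) round weights at random to save memory. Dekel et al. (2008) and Cavallanti et al. (2007) analyze perceptrons with a budget on stored samples. The bound $\sigma_s(u)\le\|u\|_1/(2\sqrt s)$ is classical (Foucart and Rauhut 2013, Theorem 2.5). Combined with projected gradient descent on an $L_1$ ball, it already gives a mistake bound for $s>R^2\|u\|_1^2/4$, using a dense state. Theorem 1 removes that state, covers every $u$ with $R\Gamma_s(u)<1$, and has the optimal leading constant.

The closest lower bounds are those of Shalev-Shwartz et al. (2010), who trade NNZ against accuracy for a given $L_1$ norm. In their hard instances no accurate sparse predictor exists. Our bounds also apply when a perfect predictor exists well inside the budget. Hanneke et al. (2021) study online learning with sparse majority votes for general concept classes. For smooth, strongly convex objectives, the required sparsity is related to a condition number by Liu and Barber (2020) and Axiotis and Sviridenko (2022), with conditional hardness by Lin et al. (2026). The hinge loss has no finite condition number.

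Our lower bounds borrow three ideas. Counterexamples that eliminate few targets come from Angluin (1990), and we construct them by symmetrization, as in Vondrák (2013). Hiding the target in a random set of hypotheses follows Daniely and Shalev-Shwartz (2014). Using list decoding to turn a query lower bound into NP-hardness is due to Dobzinski and Vondrák (2012).

### 3.3 Formal Properties

Three questions guide the analysis:

1. For which separators does a budget of $s$ preserve the perceptron's mistake bound?
2. Can a different learner handle more separators?
3. How does the budget affect generalization?

Fix $u$ before training begins. Let $M$ be the expected number of mistakes of SRP in a given number of rounds. Let $L(u)$ be the expected total hinge loss of $u$ on the rounds with a mistake. The first question is answered by the following theorem, proved in Appendix A.

**Theorem 1** *Let $\rho=R\Gamma_s(u)<1$. Against every adversary,*
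$$M\le\left(\sqrt{\frac{L(u)}{1-\rho}}+\frac{R\|u\|_2}{1-\rho}\right)^2.\tag{3}$$
*If $u$ separates every sample, then*
$$M\le\frac{R^2\|u\|_2^2}{1-\rho^2}.\tag{4}$$

Inequality (3) has the same shape as the VRDA bound, but $\rho$ depends only on $u$, $R$ and the budget. The leading constant in (4) is optimal for every $\rho\in(0,1)$. Randomization is not needed to reach the threshold: a deterministic dual averaging variant with a dense state also succeeds whenever $\rho<1$. Both facts are proved in Appendix A.4.

For the second question, suppose that
$$R\Gamma_s(u)\ge1+\delta\ \text{ with }\delta>0,\qquad\text{and put}\quad\kappa=\frac{2\delta^2s}{R^2\|u\|_2^2}.\tag{5}$$
In the lower bounds the learner may be randomized and may know $u$. Only the rearrangement is hidden.

**Theorem 2** *Assume (5).*

*(a) For every online learner with budget $s$, there are a rearrangement $u'$ of $u$ and an adversary with the following properties. All samples are binary and separated by $u'$, and with probability at least $1/2$ the learner errs in each of the first $\lfloor e^\kappa/2\rfloor$ rounds.*

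*(b) Suppose an algorithm accesses one sample through at most $J$ decoder calls, at arbitrary vectors, and outputs an $s$-sparse predictor. There is a sample, separated by a rearrangement of $u$, on which this predictor is correct with probability at most $(J+1)e^{-\kappa}$.*

Thus the transition at $R\Gamma_s(u)=1$ is sharp whenever $s$ is large compared with the perceptron bound $R^2\|u\|_2^2$.

For the third question, let the samples be i.i.d. The *test error* of a predictor is its probability of a mistake on a fresh sample.

**Theorem 3** *(a) Suppose $u$ separates the samples almost surely and $\rho=R\Gamma_s(u)<1$. Cycle SRP through $m$ samples until a whole epoch has no mistake. The final predictor has expected test error at most*
$$\frac{R^2\|u\|_2^2}{(1-\rho^2)(m+1)}.$$

*(b) Assume (5), let $0<\zeta\le1/2$, and let*
$$m\le\frac1{16\zeta}\left(\frac{\kappa}{\ln(6R^2\|u\|_2^2/\delta^2)}-4\right).$$
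*For every learner that maps $m$ fully observed samples to an $s$-sparse predictor, there is a distribution, separated by a rearrangement of $u$, under which the test error exceeds $\zeta$ with probability at least $1/2$.*

Theorems 2 and 3 are proved in Appendix B. The lower bounds use only the fact that candidates agreeing on the $s$ selected features receive equal scores. They therefore apply to nonlinear scoring functions of $s$ features as well.

## 4 Sparse Separators

We now specialize to the assumption that motivates $L_1$ regularization.

**Assumption 1** *All samples are separated by a vector $u$ with $\|u\|_0\le k$ and $\|u\|_2\le1/\gamma$, where $\gamma<R/2$.*

Define
$$s^*=\frac{kR^2}{4\gamma^2}.$$
By (2), every such $u$ has $R^2\Gamma_s(u)^2\le s^*/s$. For $s\ge k$, equality holds when $u$ has $k$ entries equal to $1/(\gamma\sqrt k)$. If also $s<s^*$, this vector satisfies (5) with
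$$\delta=\sqrt{s^*/s}-1,\qquad\kappa=\frac k2\big(1-\sqrt{s/s^*}\big)^2.$$
Theorems 1–3 then give the first two rows of Table 1. The last row is the subject of Section 5.

| | $s\ge(1+\epsilon)s^*$: SRP | $k\le s\le(1-\epsilon)s^*$: any learner |
|---|---|---|
| Mistakes | at most $(1+1/\epsilon)R^2/\gamma^2$ | at least $\lfloor e^{\epsilon^2k/8}/2\rfloor$ |
| Samples for error $\zeta$ | at most $(1+1/\epsilon)R^2/(\gamma^2\zeta)$ | $\Omega(k/\zeta)$ |
| Training with a decoder | polynomial | not polynomial unless NP = RP |

**Table 1.** The two sides of the threshold. Upper bounds hold in expectation, and the first two lower bounds hold with probability at least $1/2$. In the $\Omega$-bound, $\epsilon$ and $R/\gamma$ are fixed and $k\to\infty$.

Below the threshold the number of mistakes is still bounded independently of $d$, and we can identify its growth rate (see Appendix C).

**Theorem 4** *Let $k\le s\le s^*$ and $Q=4s^*/s$. Under Assumption 1, some deterministic learner with budget $s$ makes at most $2\cdot256^{R^2/\gamma^2}(123\,Q)^k$ mistakes. If $d\ge4s^*$, every learner with budget $s$ can be forced to make*
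$$\Big\lfloor\frac12\Big(\frac{Q}{11\ln^2Q}\Big)^k\Big\rfloor$$
*mistakes with probability at least $1/2$.*

For $k\ge R^2/\gamma^2$, the optimal mistake bound is therefore $Q^{(1+o(1))k}$ as $Q\to\infty$.

## 5 Training with a Decoder

Above the threshold, SRP fits $m$ samples with at most $m(1+(1+1/\epsilon)R^2/\gamma^2)$ decoder calls in expectation. Below it, Theorem 2(b) excludes efficient algorithms that treat the decoder as a black box. The next theorem, proved in Appendix D, shows that reading the decoder's program does not help.

**Theorem 5** *Fix $R/\gamma>2$ and $\epsilon\in(0,1)$. Consider inputs consisting of $k$ and a polynomial-time exact decoder for one sample $Z\subseteq\{0,1\}^d$ that satisfies Assumption 1. Suppose a randomized algorithm, in time polynomial in $d$ and the input length, finds with probability at least $1/2$ a predictor that is correct on $Z$ and has at most $(1-\epsilon)s^*$ non-zero weights. Then NP = RP.*

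All our lower bounds use either samples that react to the current model or exponentially many candidates. Short lists drawn independently of the model behave differently. Round each weight of a separator $u$, independently and without bias, to an adjacent multiple of $\tau$. The expected NNZ is at most $\|u\|_1/\tau$, and by Hoeffding's inequality a fixed $z$ is misranked with probability at most $e^{-2/(\tau R)^2}$. For $N$-best lists, expected NNZ $R\|u\|_1\sqrt{\ln(N/\zeta)/2}$ thus suffices for expected error $\zeta$. Unlike the mistake bound, the attainable model size depends on the number of candidates.

## 6 Conclusion

A learner with $s$ non-zero weights can retain the perceptron's guarantees when $R\Gamma_s(u)<1$. When $s$ is large compared with $R^2\|u\|_2^2$, it loses them just beyond that point. For $k$-sparse separators, the online, statistical and computational transitions all occur at $kR^2/(4\gamma^2)$ weights. One shrinkage step followed by randomized rounding reaches this limit. These are worst-case results, and we have not evaluated SRP on natural language data.

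## References

Angluin, D. 1990. Negative results for equivalence queries. *Machine Learning*, 5:121–150.

Axiotis, K., and Sviridenko, M. 2022. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. In *ICML*.

Cavallanti, G., Cesa-Bianchi, N., and Gentile, C. 2007. Tracking the best hyperplane with a simple budget perceptron. *Machine Learning*, 69:143–167.

Collins, M. 2002. Discriminative training methods for hidden Markov models: theory and experiments with perceptron algorithms. In *EMNLP*.

Daniely, A., and Shalev-Shwartz, S. 2014. Optimal learners for multiclass problems. In *COLT*.

Dekel, O., Shalev-Shwartz, S., and Singer, Y. 2008. The Forgetron: a kernel-based perceptron on a budget. *SIAM Journal on Computing*, 37(5).

Dobzinski, S., and Vondrák, J. 2012. From query complexity to computational complexity. In *STOC*.

Foucart, S., and Rauhut, H. 2013. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

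Freund, Y., and Schapire, R. 1999. Large margin classification using the perceptron algorithm. *Machine Learning*, 37(3).

Gao, J., Xu, T., Xiao, L., and He, X. 2013. A voted regularized dual averaging method for large-scale discriminative training in natural language processing. Manuscript.

Golovin, D., Sculley, D., McMahan, H. B., and Young, M. 2013. Large-scale learning with less RAM via randomization. In *ICML*.

Guruswami, V., and Sudan, M. 1999. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 45(6).

Hanneke, S., Livni, R., and Moran, S. 2021. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *COLT*.

Joag-Dev, K., and Proschan, F. 1983. Negative association of random variables with applications. *Annals of Statistics*, 11(1).

Langford, J., Li, L., and Zhang, T. 2009. Sparse online learning via truncated gradient. *JMLR*, 10:777–801.

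Lin, H., Mirrokni, V., and Woodruff, D. P. 2026. The condition-number barrier in sparse least squares. arXiv:2608.02588.

Liu, H., and Barber, R. F. 2020. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference*, 9(4).

Madow, W. G. 1949. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20(3).

Shalev-Shwartz, S., Srebro, N., and Zhang, T. 2010. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6).

Valiant, L., and Vazirani, V. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93.

Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1).

Xiao, L. 2010. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 11:2543–2596.

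## Appendix A. The Proof of Theorem 1

Throughout the appendices, $\|\cdot\|$ is the Euclidean norm.

### A.1 The budget norm

For every $v$,
$$\sigma_s(v)^2\le\frac1s\Big(\sum_{i\le s}v_{(i)}\Big)\Big(\sum_{i>s}v_{(i)}\Big)\le\frac{\|v\|_1^2}{4s}.\tag{A.1}$$
The $n$-th term in (1) equals $\sigma_s(v)^2$ for $v=(\bar u_n,\dots,\bar u_n,u_{(n+1)},\dots,u_{(d)})$. Since $\|v\|\le\|u\|$ and $\|v\|_1=\|u\|_1$, the upper bounds in (2) follow. Applying (A.1) to the $2s$ largest coordinates of $u$ shows that the term $n=2s$ is at least $\sigma_s(u)^2$. If $\|u\|_0\le2s$, that term equals $\|u\|_1^2/(4s)$.

For $\|c\|_\infty\le\lambda$ and $2s\le n\le d$, the rearrangement and Cauchy–Schwarz inequalities give
$$c^Tu\le\lambda n\bar u_n+\sum_{i>n}c_{(i)}u_{(i)}\le\Gamma_s(u)\Big(\frac{n^2\lambda^2}{n-s}+\sum_{i>n}c_{(i)}^2\Big)^{1/2}.\tag{A.2}$$

**Lemma 2** *For every $v$ there is a vector $b(v)$ with $\|b(v)\|\le1$, $b(v)^Tv=\Gamma_s(v)$, and $b(v)^Tu\le\Gamma_s(u)$ for all $u$. Consequently $\Gamma_s$ is a norm.*

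*Proof.* Take $b(0)=0$. Otherwise assume by symmetry that $v$ is non-negative and sorted, and let $n$ be the largest maximizer in (1).

If $n<d$, write $v_{n+1}=(1-y)\bar v_n$ with $y\ge0$. The $(n+1)$-th term minus the $n$-th term is
$$\bar v_n^2\Big(\frac{2sy}{n+1}-y^2+\frac{n+1-s}{(n+1)^2}\,y^2\Big).$$
This is negative, so $y>2s/(n+1)\ge s/n$.

Hence, with $\lambda=(1-s/n)\bar v_n$, the vector $c=(\lambda,\dots,\lambda,v_{n+1},\dots,v_d)$ is sorted. It satisfies $c^Tv=\Gamma_s(v)^2$ and $\|c\|\le\Gamma_s(v)$, and (A.2) gives $c^Tu\le\Gamma_s(u)\Gamma_s(v)$. Take $b(v)=c/\Gamma_s(v)$.

Thus $\Gamma_s$ is a maximum of linear functions. It is also even and vanishes only at zero. ∎

### A.2 The proof of Lemma 1

We may assume $\|\theta\|_0>s$. The function $(1-s/n(\lambda))\tau(\lambda)$ is non-increasing, right-continuous, positive at zero and eventually zero. So step 2 of Figure 2 defines a number $\lambda>0$.

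Let $a=\#\{i:|\theta_i|>\lambda\}$, and put
$$n_0=\max\{2s,a\},\qquad n_1=\max\{2s,\#\{i:|\theta_i|\ge\lambda\}\}.$$
The condition at $\lambda$, together with its failure to the left of $\lambda$, gives
$$(1-s/n_0)\tau\le\lambda\le(1-s/n_1)\tau.$$
Hence $\tau>0$, and $q=1-\lambda/\tau$ satisfies $0<q\le1/2$ and $n_0\le s/q\le n_1$. Set $n=\lceil s/q\rceil\in[n_0,n_1]$, and let $H$ index $n$ largest coordinates of $|\theta|$.

Let $w$ be the output. The integer $|w_i|/\tau$ is the floor or the ceiling of $|x_i|/\tau$, and $Ew=x$. Put $c=\theta-x$, so that $|c_i|=\min\{|\theta_i|,\lambda\}$. Outside $H$ we have $w_i=0$ and $c_i=\theta_i$. Therefore
$$E\|w-u\|^2-\|\theta-u\|^2=2c^Tu-\sum_{i\notin H}c_i^2-D,\qquad D=\sum_{i\in H}(\theta_i^2-Ew_i^2).$$
By (A.2) and the inequality $2\alpha\beta\le\alpha^2+\beta^2$, it suffices to prove
$$D\ge\frac{n^2\lambda^2}{n-s}.\tag{A.3}$$

Suppose $|\theta_i|>\lambda$, and let $f$ be the fractional part of $|x_i|/\tau$. Then
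$$\mathrm{Var}(w_i)/\tau^2=f(1-f)\le q^2+(1-2q)f\le q^2+(1-2q)|x_i|/\tau.$$
Using $\lambda=(1-q)\tau$, we obtain
$$\theta_i^2-Ew_i^2=2\lambda|x_i|+\lambda^2-\mathrm{Var}(w_i)\ge\tau|x_i|+(1-2q)\tau^2.$$
These $a$ coordinates contribute at least $\tau^2(s+a(1-2q))$ to $D$. Every other coordinate of $H$ contributes $\theta_i^2\ge0$. There are two cases.

- If $q=1/2$, then $n=2s$ and $D\ge s\tau^2=4s\lambda^2$, which is (A.3).

- If $q<1/2$, then $n_1>2s$, so the other $n-a$ coordinates of $H$ have $|\theta_i|=\lambda$. Thus
$$D/\tau^2\ge s+n(1-2q)+(n-a)q^2.$$
On the other hand,
$$\frac{n^2(1-q)^2}{n-s}=s+n(1-2q)+\frac{(nq-s)^2}{n-s}.$$
If $n=a$, then $n\le n_0\le s/q\le n$, so $nq=s$. If $n>a$, then $(nq-s)^2\le q^2\le(n-a)q^2$. In both cases (A.3) holds. ∎

### A.3 The mistake bound

Fix $\alpha>0$. On a mistake we have $w^Tz\le0$ and $u^Tz\ge1-\mathrm{loss}_Z(u)$. Apply Lemma 1 to $\alpha u$, conditionally on the past and on $Z$. The new predictor $w'$ satisfies
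$$E\|w'-\alpha u\|^2\le\|w-\alpha u\|^2-2\alpha(1-\mathrm{loss}_Z(u))+R^2+\alpha^2\Gamma_s(u)^2.$$
Summing over rounds and taking expectations gives
$$2\alpha(M-L(u))\le MR^2+\alpha^2\big(\|u\|^2+M\Gamma_s(u)^2\big).$$
Optimizing over $\alpha$,
$$M\le L(u)+\sqrt{MR^2\|u\|^2+\rho^2M^2}.$$
If $L(u)=0$, squaring yields (4). In general we get $(1-\rho)M\le L(u)+R\|u\|\sqrt M$, and solving for $\sqrt M$ yields (3). ∎

### A.4 A deterministic variant, and optimality of the constant

Keep a dense vector $v$, initially zero, and predict with its $s$ coordinates of largest magnitude. After a mistake, add $y=z-R\,b(v)$ to $v$.

On a mistake, $v^Tz\le R\sigma_s(v)\le R\Gamma_s(v)$, so $v^Ty\le0$. Also $\|y\|\le2R$, and $u^Ty\ge1-\rho$ for a separator $u$. After $M$ mistakes,
$$(1-\rho)M\le u^Tv\le2R\|u\|\sqrt M.$$
Hence $M\le4R^2\|u\|^2/(1-\rho)^2$.

To see that the constant in (4) is optimal, let $R=1$, fix $\rho\in(0,1)$ and an integer $J$, and take disjoint groups $G_0,\dots,G_J$ of $D>s$ coordinates. Let $u$ equal $\rho/\sqrt{D-s}$ on $G_0$. For $t\ge1$, let it equal $\sqrt{1-\rho^2}$ on one random coordinate $i_t\in G_t$.

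In round $t$, present the restriction of $u$ to $i_t$ and to $D-s$ coordinates of $G_0$ that the learner does not use. This vector $z$ has $\|z\|=u^Tz=1$. Any learner with budget $s$ errs on it with probability at least $1-s/D$.

By (2) and the triangle inequality, $\Gamma_s(u)\le\rho\sqrt{D/(D-s)}+J/(2\sqrt s)$, and also $\Gamma_s(u)\ge\sigma_s(u)\ge\rho$. As $s\to\infty$ and $D/s\to\infty$, the expected number of mistakes tends to $J$, while the bound (4) tends to $J+\rho^2/(1-\rho^2)$. Their ratio tends to one as $J\to\infty$.

## Appendix B. The Proofs of Theorems 2 and 3

### B.1 The hard samples

Rescale so that $R=1$. Assume that $u$ is non-negative and sorted, and put $B=\|u\|$. By (2) and (5), $B>\delta$. Let $n$ attain the maximum in (1), and let
$$v=(\bar u_n,\dots,\bar u_n,u_{n+1},\dots,u_d).$$
For a set $A$ of at most $s$ coordinates, let $v_{-A}$ be $v$ with the coordinates in $A$ set to zero, and define $z_A=v_{-A}/\|v_{-A}\|$. A predictor that uses only $A$ errs on every sample containing $z_A$. Moreover,
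$$\|v_{-A}\|\ge\sigma_s(v)=\Gamma_s(u)\ge\sqrt{n-s}\;\bar u_n.\tag{B.1}$$

Let $u'$ be obtained by permuting the first $n$ coordinates of $u$. Put $X_A=\sum_{i\in A\cap[n]}(u'_i-\bar u_n)$, and say that $A$ *exposes* $u'$ if $X_A>\delta\sqrt{n-s}$. The empty set exposes nothing.

**Lemma 3** *If $A$ does not expose $u'$, then $u'^Tz_A\ge1$. If the permutation is uniformly random, a fixed set $A$ exposes $u'$ with probability at most $p:=e^{-\delta^2n/B^2}\le e^{-\kappa}$.*

*Proof.* Since $\sum_{i\le n}(u'_i-\bar u_n)=0$,
$$u'^Tz_A=\|v_{-A}\|-\frac{\bar u_nX_A}{\|v_{-A}\|}.$$
If $A$ does not expose $u'$, then by (B.1) this is at least $\Gamma_s(u)-\delta\ge1$.

For the second claim, write $X_A=\sum_{j\le n}u_j(I_j-EI_j)$, where $I_j$ indicates that coordinate $j$ is moved into $A$. These are the indicators of a uniformly random subset of fixed size, so they are negatively associated (Joag-Dev and Proschan 1983). In particular $E\prod_je^{tu_jI_j}\le\prod_jEe^{tu_jI_j}$ for $t\ge0$.

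Hoeffding's lemma now gives $Ee^{tX_A}\le e^{t^2B^2/8}$. The probability of exposure is therefore at most $e^{-2\delta^2(n-s)/B^2}$. Finally, $2(n-s)\ge n\ge2s$. ∎

The use of ties is inessential. One may replace $z_A$ by the normalized vectors $z_A\pm\eta e_i$, $i\in A$, for a small $\eta>0$. Every non-zero $w$ supported on $A$ is then strictly wrong on one of them, at an arbitrarily small cost in $\delta$.

### B.2 Analysis for mistakes and decoder calls

Draw $u'$ uniformly at random.

For Theorem 2(a), let $A_t$ be the support of the predictor in round $t$. The adversary presents $\{z_{A_t}\}$ if $A_t$ does not expose $u'$, and $\{z_\emptyset\}$ otherwise. By Lemma 3, $u'$ separates every sample.

Compare this with the ideal run in which $\{z_{A_t}\}$ is always presented. The ideal run is independent of $u'$. So, with probability at least $1/2$, none of its first $\lfloor e^\kappa/2\rfloor$ supports exposes $u'$. In that event the two runs coincide and every round is a mistake. By averaging, some fixed $u'$ has the same property.

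For Theorem 2(b), use the sample $\{z_A: A\text{ does not expose }u'\}$, and break ties in decoding by a fixed order on the sets $A$. In the ideal run the decoder minimizes over all $z_A$. That run produces at most $J$ sets and one output support, all independent of $u'$. Except with probability $(J+1)p$, none of them exposes $u'$. The real run is then identical, and its output errs. Again we fix $u'$ by averaging. ∎

### B.3 Analysis for i.i.d. data

For Theorem 3(a) we use the leave-one-out argument, as in Freund and Schapire (1999). Let the $j$-th update use the $j$-th element of an i.i.d. sequence of random numbers. Run SRP on $m+1$ samples. By (4) it stops almost surely.

If sample $i$ never causes an update, deleting it leaves the final predictor unchanged, and that predictor is correct on sample $i$. The number of leave-one-out errors is therefore at most the number of updates. Each leave-one-out error has probability equal to the expected test error after $m$ samples, so (4) proves the claim.

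For Theorem 3(b), put $J=\lfloor p^{-1/2}\rfloor\ge e^{\kappa/2}/2$ and $\ell=\lceil2B^2/\delta^2\rceil$. Then $4\le2\ell\le6B^2/\delta^2$.

Draw $J$ independent copies $u^1,\dots,u^J$ of $u'$. Exposure depends only on $A\cap[n]$. The probability that some $A$ exposes at least $\ell$ of the copies is thus at most
$$2^n(Jp)^\ell\le2^np^{\ell/2}\le2^ne^{-n}<1.$$
Fix copies for which every $A$ exposes fewer than $\ell$. For $F\subseteq[J]$ define the non-empty sample
$$Z_F=\{z_A: A\text{ exposes no }u^i\text{ with }i\in F\}.$$

For $j\in[J]$, the distribution $\mathcal P_j$ draws $Z_F$ as follows. With probability $1-2\zeta$ it takes $F=[J]$. Otherwise the draw is *informative*: $F$ contains $j$, and contains each other index independently with probability $1/(2\ell)$. By Lemma 3, $u^j$ separates every sample from $\mathcal P_j$.

Choose $j$ uniformly. Reveal to the learner each set $F$ and whether it was informative. Suppose there are $h$ informative sets, and let $I$ be their intersection, with $I=[J]$ if $h=0$.

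All indices in $I$ have the same likelihood, so the posterior of $j$ is uniform on $I$. Given $h$, the variable $|I|-1$ is binomial with parameters $J-1$ and $(2\ell)^{-h}$, which implies $E[1/|I|]\le(2\ell)^h/J$. Hence the support $A$ of the learner's output satisfies
$$P(A\text{ exposes }u^j\mid h)\le\ell(2\ell)^h/J.$$

Let $h_0=\kappa/(2\ln(2\ell))-2$. For $h\le h_0$, the right side is at most $1/(2\ell)\le1/4$. The assumption on $m$ gives $8\zeta m\le h_0$, and $Eh=2\zeta m$. So $P(h>h_0)\le1/4$ by Markov's inequality.

With probability at least $1/2$, therefore, $A$ does not expose $u^j$. A fresh informative set then avoids all the indices exposed by $A$ with probability at least $1-(\ell-1)/(2\ell)>1/2$. When it does, $z_A\in Z_F$ and the predictor errs. The test error thus exceeds $\zeta$, and averaging over $j$ completes the proof. ∎

## Appendix C. The Proof of Theorem 4

Rescale so that $R=1$, and let $B=1/\gamma$. Then $Q=kB^2/s\ge4$.

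### C.1 The upper bound

Put $b=\lfloor s/k\rfloor$ and $D=\lceil4B^2/b\rceil\le9Q$. The learner keeps a queue of nodes $(P,w,i,j)$, where $P$ is a set of features and $w$ is supported on $P$. The queue initially holds $(\emptyset,0,0,0)$.

The learner predicts with the first node. After a mistake with vector $z$, it replaces that node by the following children, where $z_P$ is the restriction of $z$ to $P$.

- If $i+1\le4B^2$, it creates $(P,w+z_P,i+1,j)$.
- It sorts the features outside $P$ by decreasing $|z_l|$ and cuts them into consecutive blocks of size $b$, allowing short or empty blocks at the end. For each $h$ with $1\le h\le k-j$, and each choice of $h$ among the first $hD$ blocks, it creates $(P',w,i,j+h)$. Here $P'$ is the union of $P$ and the chosen blocks.

Every node has $|P|\le jb\le s$.

Let $S$ be the support of the separator $u$. Call a node *good* if $|P\cap S|\ge j$, $u^Tw\ge i/2$ and $\|w\|^2\le i$. The root is good. We show that a good node has a good child, so the queue is never empty.

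- Suppose $u^Tz_P\ge1/2$. Since $w^Tz_P\le0$, the vector $w+z_P$ satisfies the last two conditions with $i+1$ in place of $i$. Cauchy–Schwarz then gives $i+1\le4B^2$, so the first child exists and is good.

- Otherwise $u^T(z-z_P)>1/2$, and so
$$\sum_{l\in S\setminus P}z_l^2>\frac1{4B^2}\ge\frac1{4B^2}\sum_{l\notin P}z_l^2.$$
Integrating over levels, some set $E=\{l\notin P:z_l^2>t\}$ has $h:=|E\cap S|>|E|/(4B^2)$. Then $1\le h\le k-j$, and $E$ lies within the first $hD$ blocks. A choice of $h$ blocks covering $E\cap S$ gives a good child.

It remains to count nodes. Give the root weight one. Multiply the weight by $1/4$ for a child of the first kind, and by $(5eD)^{-h}$ for a child that adds $h$ blocks. Since $\binom{hD}h\le(eD)^h$, the children of a node carry at most a fraction $1/4+\sum_{h\ge1}5^{-h}=1/2$ of its weight. The total weight is therefore at most 2.

Each node weighs at least $4^{-4B^2}(5eD)^{-k}$, and $5eD\le123Q$. Each mistake removes one node, which gives the stated bound.

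### C.2 The lower bound

Put $\eta=1/\ln Q$ and $n=\lfloor\eta^2Qs\rfloor$. Since $Q/\ln^2Q>1$, we have $n\ge s\ge k$ and $n\ge\eta^2Qs/2$.

Let $S$ be a uniformly random $k$-subset of $[n]$. Take $u=B\,1_S/\sqrt k$ and $z_A=1_{[n]\setminus A}/\sqrt n$. Then $u^Tz_A\ge1$ whenever $|S\setminus A|\ge\eta k$.

View $S$ as $k$ draws without replacement, and take a union bound over subsets of the draws. For $|A|\le s$,
$$P(|S\setminus A|<\eta k)\le2^k(s/n)^{(1-\eta)k}\le\Big(\frac{4e\ln^2Q}{Q}\Big)^k.$$
Since $4e<11$, the comparison with an ideal run in Appendix B.2 gives the result. ∎

## Appendix D. The Proof of Theorem 5

We use two published results.

- (Valiant and Vazirani 1986.) Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every uniquely satisfiable Boolean formula. Then NP = RP.
- (Guruswami and Sudan 1999.) Given $P$ distinct points of $\mathbb F_q^2$, one can list all polynomials of degree at most $\ell$ whose graphs contain more than $\sqrt{\ell P}$ of the points, in time polynomial in $P$, $\ell$ and $q$.

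Let $\mu=\gamma/R<1/2$. Fix rationals $r$ and $\beta>0$ with
$$\max\Big\{1,\frac{1-\epsilon}{4\mu^2}\Big\}\le r<\frac1{4\mu^2},\qquad\mu\sqrt r\le\frac12-\beta.$$
Write $2r=n/a$ with positive integers $a$ and $n$, where $n$ is even.

### D.1 Encoding assignments as supports

**Lemma 4** *For each $\ell$ there are $k=\mathrm{poly}(\ell)$, $s=rk$, and efficiently computable $k$-subsets $S_\omega\subseteq[2s]$, indexed by $\omega\in\{0,1\}^\ell$, with the following property. Given $E\subseteq[2s]$ with $|E|=s$, one can list in polynomial time all $\omega$ with $|E\cap S_\omega|<(1/2-\beta)k$.*

*Proof.* Choose a prime $q>16r\ell/\beta^4$ with $q=O(\ell)$. Let $f_\omega$ be the polynomial over $\mathbb F_q$ with coefficient vector $\omega$.

Let $\mathcal H$ be the family of maps $\mathbb F_q\to\mathbb Z_n$ of the form $y\mapsto c_0+\sum_ic_iy_i$, where the $y_i$ are the binary digits of $y$ and the coefficients range over $\mathbb Z_n$. This family is pairwise independent. It has polynomial size because $n$ is constant.

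Create one block of coordinates, a copy of $\mathbb Z_n$, for each pair $(x,h)\in\mathbb F_q\times\mathcal H$. In this block, let $S_\omega$ contain the cyclic interval of length $a$ that starts at $h(f_\omega(x))$. Then $k=aq|\mathcal H|$, and there are $2s=nq|\mathcal H|$ coordinates.

For $x,y\in\mathbb F_q$, define a vector $\xi_{x,y}$ supported on the blocks $(x,\cdot)$. On block $(x,h)$ it is the indicator of the interval starting at $h(y)$, minus $a/n$. These vectors are mutually orthogonal: different $x$ give disjoint supports, and for equal $x$ we use pairwise independence. They also satisfy $\|\xi_{x,y}\|^2\le k/q$ and $|1_E^T\xi_{x,y}|\le k/q$, and
$$|E\cap S_\omega|=\frac k2+\sum_{x\in\mathbb F_q}1_E^T\xi_{x,f_\omega(x)}.$$

Call $(x,y)$ *heavy* if $1_E^T\xi_{x,y}\le-\beta k/(2q)$. Bessel's inequality gives $\sum_{x,y}(1_E^T\xi_{x,y})^2\le sk/q$, so there are at most $4rq/\beta^2$ heavy points.

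If $|E\cap S_\omega|<(1/2-\beta)k$, the graph of $f_\omega$ contains at least $\beta q/2$ heavy points. By the choice of $q$, this exceeds $\sqrt{4r\ell q/\beta^2}$. The Guruswami–Sudan algorithm therefore lists $f_\omega$. ∎

### D.2 The reduction

Let $\varphi$ be a formula on $\ell$ variables with a unique satisfying assignment $\omega$. Define
$$Z=\{1_E:\ E\subseteq[2s],\ |E|=s,\ |E\cap S_\omega|\ge(1/2-\beta)k\}.$$
Here $R=\sqrt s$ and $\gamma=\mu\sqrt s$. The vector $u=1_{S_\omega}/(\gamma\sqrt k)$ satisfies
$$u^T1_E=\frac{|E\cap S_\omega|}{\mu\sqrt r\,k}\ge1\qquad\text{for all }1_E\in Z,$$
so Assumption 1 holds.

An exact decoder can be written from $\varphi$ alone. Given $w$, it lets $E$ index the $s$ smallest entries of $w$, applies Lemma 4, and tests each listed assignment against $\varphi$.

- If none satisfies $\varphi$, then $1_E$ belongs to $Z$ and is a minimizer.
- Otherwise the decoder has found $\omega$. For each permitted intersection size $j$, it takes the $j$ smallest entries inside $S_\omega$ and the $s-j$ smallest outside. It returns the best of these sets.

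Run the assumed training algorithm on this decoder. With probability at least $1/2$ it returns a predictor $w$ that is correct on $Z$ and has $\|w\|_0\le(1-\epsilon)s^*\le s$.

Choose a set $E$ of size $s$ disjoint from the support of $w$. Then $w^T1_E=0$, so $1_E\notin Z$. Lemma 4, applied to $E$, now lists $\omega$. We have found the satisfying assignment in randomized polynomial time, and hence NP = RP. ∎
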